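# Efficiency Bounds for $Z$-Estimation under Unignorably Large Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse-cluster-size weighting restores Gaussian inference for $Z$-estimators when cluster sizes and within-cluster dependence are both unrestricted. This paper determines the best precision that any estimator can guarantee under the same conditions. For individual-level moment restrictions, the asymptotic minimax risk equals the worst-case risk of the infeasible efficient estimator that knows every cluster's covariance matrix. One feasible estimator attains this bound, to any prescribed tolerance, for all bounded bowl-shaped losses simultaneously. Its number of moments does not grow with the cluster sizes, and it is asymptotically no less precise than cluster balancing under any dependence structure. Deterministic weights cannot in general attain the bound for all contrasts: their variance inflation is a squared projection constant, reaching $16/9$ with two parameters. The information in a cluster is obtained in closed form for distribution, quantile, and location-scale expectile regression. The bound and its attainment extend to the entire distribution and quantile regression processes.

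## 1 Introduction

Cluster-robust inference leaves dependence within clusters unspecified, but its usual justification requires that no cluster be too large (Hansen and Lee, 2019). For settings where this fails, Chiang, Sasaki and Wang (2025) proposes the size-adjusted cluster-robust (SACR) estimator, which weights each observation by the reciprocal of its cluster size. Yomakou, Taamouti and Tsyawo (2026), henceforth YTT, extends the method to pointwise and functional $Z$-estimation, including Distribution Regression (DR), Quantile Regression (QR), and Expectile Regression (ER). YTT shows that a zero common to all clusters survives every deterministic reweighting. It also observes that neither cluster balancing nor observation weighting is always the more efficient.

These observations raise a question that appears not to have been asked. *When cluster sizes and dependence are unrestricted, what is the best precision that can be guaranteed, and which estimator guarantees it?* Classical theory does not supply the answer. The bound of Chamberlain (1987), applied to identically distributed clusters, calls for the inverse of the within-cluster covariance matrix. Under Unignorably Large Clusters (ULC), that matrix can have far more rows than there are clusters, can differ across clusters, and is informed by one draw.

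The closest earlier work concerns the combination of sources with unknown correlation. Cocci and Plagborg-Møller (2021) considers a fixed number of jointly normal moment estimates with known variances. It minimises the worst-case variance of one scalar function over regular, asymptotically linear estimators. The solution selects a few moments and changes with the function of interest. Covariance intersection (Julier and Uhlmann, 1997) and the minimax analysis of Wiens (2024) also work within linear classes. De Oliveira, Ishii and Lin (2026) studies finite decision problems in which only the marginal experiments are known, using the two-state least informative joint experiment described by Bertschinger and Rauh (2014). The idea of a least favourable coupling is taken from this literature. These papers do not give a bound over all estimators in a moment model with clusters of unbounded size, or one procedure that is optimal for all losses.

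This paper provides both. The lower bound must impose arbitrarily many moment restrictions exactly. This is delicate because adjustments that are negligible for each individual can be highly informative in a large cluster. The proof therefore implements all adjustments through one rare cluster-level event. The upper bound combines several sets of estimating equations by the generalised method of moments, as in Qu, Lindsay and Li (2000). A separation argument on the convex set of attainable information matrices shows that boundedly many equations suffice for all losses, whatever the cluster sizes.

Section 2 formulates the problem and studies deterministic weights. Section 3 gives the bound and the estimator. Section 4 treats DR, QR, ER, and functional parameters, and Section 5 concludes. Proofs are in the Supplementary Appendix.

**Notation:** Cluster $g\le G$ has index set $\mathcal G_g$, size $N_g$, and data $\boldsymbol W_g=\{W_i:i\in\mathcal G_g\}$. All of these may change with $G$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\preceq$ is the positive semidefinite order, and $\mathsf W$ is the quadratic Wasserstein distance. $Z$ is a standard normal vector. Positive constants $c,C$ do not depend on $i$, $g$, $G$, or the cluster sizes. A *loss* is a bounded, nonnegative, uniformly continuous, symmetric function with convex sublevel sets.

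## 2 Unrestricted Dependence and Deterministic Reweighting

### 2.1 The efficiency problem

Let $\theta\in\mathbb R^p$ and $\rho_i(\theta):=\rho(W_i;\theta)\in\mathbb R^m$. The model is the individual-level restriction
$$
\mathbb E\rho_i(\theta)=0\qquad\text{for every } i. \tag{2.1}
$$
This is the route to a common zero used in the three applications of YTT. The function $\rho$ may be a $Z$-estimation score or, with fixed covariates, a scalar residual.

**Assumption 1 (Sampling).** The vectors $\boldsymbol W_1,\ldots,\boldsymbol W_G$ are independent. Their sizes are deterministic and arbitrary.

The analysis is local to a parameter $\theta_o$ and to reference margins $P_i$ for the $W_i$. Write $\rho_i:=\rho_i(\theta_o)$.

**Assumption 2 (Margins).** Uniformly in $i$ and $G$:

(a) $P_i\rho_i=0$, $P_i\rho_i\rho_i'\succeq c\,\mathrm{Id}$, and the $\|\rho_i\|^2$ are uniformly integrable.

(b) As $u\to0$, $P_i\|\rho_i(\theta_o+u)-\rho_i\|^2\to0$ and $P_i\rho_i(\theta_o+u)=-D_iu+o(\|u\|)$, where $\|D_i\|\le C$.

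(c) $G^{-1}\sum_g\max_{i\in\mathcal G_g}\|D_ih\|^2\ge c\|h\|^2$ for all $h$.

Part (b) permits non-smooth scores. The variance floor in part (a) concerns individuals, so cluster averages may degenerate.

Let $\mathcal M_G(M)$ contain all pairs $(\theta,Q)$ such that Assumption 1 and (2.1) hold under $Q$ and
$$
\|\theta-\theta_o\|\le M/\sqrt G,\qquad |dQ_i/dP_i-1|\le M/\sqrt G,
$$
where $Q_i$ is the margin of $W_i$. Only the margins are localised, and every within-cluster dependence structure is allowed. The minimax risk over all estimators $T$ is
$$
\mathcal R_G(\ell,M):=\inf_T\sup_{(\theta,Q)\in\mathcal M_G(M)}\mathbb E_Q\,\ell\big(\sqrt G(T-\theta)\big).
$$

Stack the $\rho_i$ and $D_i$ of cluster $g$ as $\boldsymbol\rho_g$ and $\boldsymbol D_g$. Let $\mathcal C_g$ be the set of covariance matrices of $\boldsymbol\rho_g$ under all couplings of $\{P_i:i\in\mathcal G_g\}$. Let $\mathcal C$ contain the arrays $\Sigma=(\Sigma_g)$ with every $\Sigma_g\in\mathcal C_g$ nonsingular. Define
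$$
\mathcal I(\Sigma):=\frac1G\sum_g\boldsymbol D_g'\Sigma_g^{-1}\boldsymbol D_g,\qquad
\mathcal B_G(\ell):=\sup_{\Sigma\in\mathcal C}\mathbb E\,\ell\big(\mathcal I(\Sigma)^{-1/2}Z\big). \tag{2.2}
$$
Thus $\mathcal B_G(\ell)$ is the worst Gaussian risk of an efficient estimator that is told $\Sigma$.

### 2.2 Cluster information and the cost of deterministic weights

Let $A$ stack $m\times k$ matrices $A_i$, $i\in\mathcal G_g$, and let $H$ be $p\times k$, with $k\le p$. Define
$$
\sigma_g(A)^2:=\max_{\Sigma_g\in\mathcal C_g}\operatorname{tr}(A'\Sigma_gA),\qquad
I_g(H):=\max_A\big\{2\operatorname{tr}(A'\boldsymbol D_gH)-\sigma_g(A)^2\big\}. \tag{2.3}
$$
For a vector $h$, $I_g(h)$ is the information that cluster $g$ is guaranteed to carry in direction $h$. The comonotone coupling maximises all pairwise covariances at once. Hence, when $k=1$,
$$
\sigma_g(a)^2=\int_0^1\Big(\sum_{i\in\mathcal G_g}q_i(t)\Big)^2dt, \tag{2.4}
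$$
where $q_i$ is the quantile function of $a_i'\rho_i$.

For an array $a$ over all clusters, put $\|a\|_\sigma^2:=G^{-1}\sum_g\sigma_g(a)^2$. A *deterministic weighting* is an array $A$ of $m\times p$ matrices, normalised so that $G^{-1}\sum_iA_i'D_i=\mathrm{Id}$. The estimator solving $\sum_iA_i'\rho_i(\theta)=0$ has worst-case sandwich variance $\|Ab\|_\sigma^2$ for the contrast $b'\theta$. Define
$$
V_G(b):=\sup_{\Sigma\in\mathcal C}b'\mathcal I(\Sigma)^{-1}b,\qquad
\pi_G:=\inf_A\sup_{b\ne0}\frac{\|Ab\|_\sigma^2}{V_G(b)}.
$$

The projection constant of a subspace is the least norm of a linear projection onto it. Let $\lambda_p$ be its supremum over $p$-dimensional subspaces of real normed spaces. Subspaces of the spaces $\ell_\infty^n$ give the same supremum. Moreover, $\lambda_p\le\sqrt p$, $\lambda_2=4/3$, and $\lambda_3=(1+\sqrt5)/2$ (Chalmers and Lewicki, 2010; Deręgowska and Lewandowska, 2022).

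**Proposition 2.1.** *Under Assumption 2:*

*(a)* $\displaystyle V_G(b)=\sup_h\Big\{2b'h-\frac1G\sum_gI_g(h)\Big\}=\min\Big\{\|a\|_\sigma^2:\frac1G\sum_iD_i'a_i=b\Big\}.$

*(b) $1\le\pi_G\le\lambda_p^2$. For each $G$, the supremum of $\pi_G$ over least-squares designs with standard normal errors is $\lambda_p^2$.*

Deterministic weights can therefore match the infeasible worst-case variance for one chosen contrast. In general they cannot match it for all contrasts.

**Running Example (Least squares).** Let $\rho_i(\theta)=Y_i-x_i'\theta$, with fixed $x_i$ and standard normal errors. Then $\sigma_g(a)=\sum_{i\in\mathcal G_g}|a_i|$ and $I_g(h)=\max_{i\in\mathcal G_g}(x_i'h)^2$. This recovers the moment selection of Cocci and Plagborg-Møller (2021), and the geometry is that of Elfving (1952).

Suppose $x_i=(1,z_i)'$, where $z_i$ has the same symmetric empirical distribution in every cluster. For the slope, $V_G=1/\max_iz_i^2$. The worst-case SACR variance is $(\overline{|z|}\,/\,\overline{z^2})^2$, where bars denote within-cluster means. Its ratio to $V_G$ approaches $9/4$ for evenly spaced points. For the normal quantiles $\Phi^{-1}((j-\tfrac12)/n)$, $j\le n$, the ratio is about $6.9$ at $n=1{,}000$ and is unbounded in $n$.

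**Remark 2.1 (Nonnegative correlation).** When $m=1$, ruling out negative correlations reduces $V_G(b)$ by at most one half. To see this, split each cluster by the sign of $a_i$. Make the residuals comonotone within the two groups and independent between them. This coupling has nonnegative correlations and gives variance at least $\sigma_g(a)^2/2$. The proof of part (a) applies unchanged to the restricted covariance sets.

## 3 Asymptotic Minimax Theory

### 3.1 The efficiency bound

The first theorem shows that ignorance of the dependence costs nothing in worst-case risk, and that no estimator improves on (2.2).

**Theorem 3.1 (Efficiency Bound).** *Under Assumptions 1 and 2, for every loss $\ell$ on $\mathbb R^p$,*
$$
\lim_{M\to\infty}\limsup_{G\to\infty}\big|\mathcal R_G(\ell,M)-\mathcal B_G(\ell)\big|=0.
$$

Neither quantity is required to converge, and the growth of the cluster sizes is unrestricted.

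**Remark 3.1 (When cluster balancing is minimax).** Suppose $m=p$ and all observations share one margin, with Jacobian $D$ and score covariance $\Omega_1$. Retaining one member per cluster shows that $\mathcal I(\Sigma)\succeq D'\Omega_1^{-1}D$. Equality is approached when the members are duplicates with probability near one. Hence $\mathcal B_G(\ell)=\mathbb E\ell(D^{-1}\Omega_1^{1/2}Z)$. By Jensen's inequality, the SACR sandwich covariance never exceeds $D^{-1}\Omega_1(D^{-1})'$. Cluster balancing thus attains the bound in this case. Its shortfall in the running example comes from observed differences between members.

### 3.2 Attainment and inference

The weights in (2.3) depend on the laws $\mathcal L_i$ of the $\rho_i$ and on the $D_i$, which are unknown. A *working array* is a known array $(\mathcal L_i^k,D_i^k)_i$ that satisfies Assumption 2(a) and has bounded $D_i^k$, with constants of its own.

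**Assumption 3 (Feasibility).**

(a) There is a known sequence of working arrays such that
$$
\inf_k\limsup_{G\to\infty}\max_i\big\{\mathsf W(\mathcal L_i^k,\mathcal L_i)+\|D_i^k-D_i\|\big\}=0.
$$

(b) An estimator $\widetilde\theta$ satisfies $\sqrt G(\widetilde\theta-\theta)=O_p(1)$ uniformly over $\mathcal M_G(M)$, for each $M$.

Part (a) concerns only the margins and does not require knowing which array is accurate. Section 4 verifies it when the margins vary continuously with covariates, and verifies part (b) for SACR.

Fix a dense sequence $H_1,H_2,\ldots$ in the unit sphere of $p\times p$ matrices. In each cluster, let $A^{kl}$ solve (2.3) for $H_l$ under working array $k$. Let $A^0$ be any benchmark array of $m\times p$ weights with $\sum_{i\in\mathcal G_g}\|A_i^0\|\le C$, such as the SACR weights. For an integer $K$, join $A_i^0$ and $\{A_i^{kl}:k,l\le K\}$ columnwise into $A_i$, and set
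$$
\mu_g(\theta):=\sum_{i\in\mathcal G_g}A_i'\rho_i(\theta),\qquad \bar\mu(\theta):=\frac1G\sum_g\mu_g(\theta).
$$
Following Le Cam's one-step construction, round $\widetilde\theta$ to the lattice $G^{-1/2}\mathbb Z^p$. With $e_j$ the $j$th unit vector, define
$$
\widehat\Gamma e_j:=\sqrt G\big\{\bar\mu(\widetilde\theta)-\bar\mu(\widetilde\theta+e_j/\sqrt G)\big\},\qquad
\widehat\Xi:=\Big\{\frac1G\sum_g\mu_g(\widetilde\theta)\mu_g(\widetilde\theta)'+\frac{\mathrm{Id}}K\Big\}^{-1},
$$
$$
\widehat J:=\widehat\Gamma'\widehat\Xi\widehat\Gamma,\qquad
\widehat\theta_K:=\widetilde\theta+\widehat J^{-1}\widehat\Gamma'\widehat\Xi\,\bar\mu(\widetilde\theta).
$$
Set $\widehat\theta_K=\widetilde\theta$ if $\widehat J$ is singular. The estimator uses $p(K^2+1)$ moments and does not depend on the loss.

**Theorem 3.2 (Simultaneous Attainment).** *Suppose Assumptions 1–3 hold, and let $\delta>0$. There is $K_0$ such that the following holds for every $K\ge K_0$, every $M$, and every sequence $(\theta_G,Q_G)\in\mathcal M_G(M)$.*

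*(a) There are deterministic matrices $\mathbf V_G\preceq J_G^{-1}$ such that $\widehat J-J_G=o_p(1)$, and the bounded Lipschitz distance between the law of $\sqrt G(\widehat\theta_K-\theta_G)$ and $\mathcal N(0,\mathbf V_G)$ tends to zero. The eigenvalues of $J_G$ are eventually bounded away from zero and infinity.*

*(b) For all large $G$, $J_G^{-1}\preceq(1+\delta)\,\mathcal I(\Sigma)^{-1}$ for some $\Sigma\in\mathcal C$.*

*(c) If $\Gamma^0:=G^{-1}\sum_iA_i^{0\prime}D_i$ has a uniformly bounded inverse, then $J_G^{-1}\preceq\mathbf V_G^0+\delta\,\mathrm{Id}$, where $\mathbf V_G^0$ is the benchmark's sandwich covariance under $Q_G$.*

*Consequently, for every loss $\ell$ and every $M$,*
$$
\limsup_{K\to\infty}\limsup_{G\to\infty}\Big\{\sup_{\mathcal M_G(M)}\mathbb E_Q\,\ell\big(\sqrt G(\widehat\theta_K-\theta)\big)-\mathcal B_G(\ell)\Big\}\le0. \tag{3.1}
$$

By part (a), Wald regions based on $\widehat J^{-1}$ have at least nominal asymptotic coverage under every dependence structure. Part (b) removes the factor $\pi_G$ of Proposition 2.1. Part (c) shows that this protection costs no precision relative to SACR when the actual dependence is mild.

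## 4 Model-Specific Verification

This section treats covariates as fixed. With random covariates, this requires the moment restriction to hold given all covariates in the cluster, which is stronger than conditioning on one's own (Pepe and Anderson, 1994). The index $\tau$ denotes the outcome threshold in DR and a level in $(0,1)$ in QR and ER. In each model $D_i=d_ix_i'$:

| Model | $\rho_i(\theta)$ | $d_i$ |
|---|---|---|
| DR | $\mathbb 1\{Y_i\le\tau\}-\Lambda(x_i'\theta)$ | $\Lambda'(x_i'\theta_o)$ |
| QR | $\tau-\mathbb 1\{Y_i\le x_i'\theta\}$ | $f_i(x_i'\theta_o)$ |
| ER | $(Y_i-x_i'\theta)\,\lvert\tau-\mathbb 1\{Y_i<x_i'\theta\}\rvert$ | $P_i\lvert\tau-\mathbb 1\{Y_i<x_i'\theta_o\}\rvert$ |

**Assumption LI (Linear-index conditions).**

(a) $P_i\rho_i=0$, the $x_i$ lie in a known compact set $\mathcal X$, and $G^{-1}\sum_gN_g^{-1}\sum_{i\in\mathcal G_g}x_ix_i'\succeq c\,\mathrm{Id}$.

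(b) In DR, $\Lambda:\mathbb R\to(0,1)$ is three times continuously differentiable and $\Lambda'>0$. In QR, the density $f_i$ of $Y_i$ and its first two derivatives are uniformly bounded, and $d_i\ge c$. In ER, the $Y_i$ have uniformly bounded densities and uniformly integrable squares.

(c) $(\mathcal L_i,d_i)$ is the value at $x_i$ of a fixed, unknown, continuous map on $\mathcal X$, with laws metrised by $\mathsf W$.

**Proposition 4.1 (Verification).** *Assumptions 1 and LI imply Assumptions 2 and 3, with $\widetilde\theta$ a minimiser of the convex SACR objective, whose weights are $A_i^0=x_i'/N_g$.*

### 4.1 Distribution regression

Fix $h$ and put $\delta_i:=d_ix_i'h$. Let $t_i:=\Lambda(x_i'\theta_o)$ if $\delta_i\ge0$, and $t_i:=1-\Lambda(x_i'\theta_o)$ otherwise. On its own, member $i$ has information $\delta_i^2/\{t_i(1-t_i)\}$. Let $I_g^{\max}$ be the largest of these values in cluster $g$.

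**Proposition 4.2 (DR information).** *Let $\varphi_g$ be the least concave majorant of $(0,0)$, $(1,0)$, and the points $(t_i,|\delta_i|)$, $i\in\mathcal G_g$. Then*
$$
I_g(h)=\int_0^1\dot\varphi_g(t)^2\,dt,\qquad I_g^{\max}\le I_g(h)\le(1+R_g/4)\,I_g^{\max},
$$
*where $R_g$ is the range of $\operatorname{logit}t_i$ in the cluster. Optimal weights are $\operatorname{sign}(\delta_i)$ times the drops in the slope of $\varphi_g$ at its vertices.*

Unlike in the running example, many members can receive weight. Nevertheless, a cluster of any size is worth at most $1+R_g/4$ times its best member.

### 4.2 Linear quantile and expectile regression

**Proposition 4.3 (QR and ER information).** *Suppose $\rho_i=\omega_i\varepsilon_i$, where $\omega_i>0$ and the $\varepsilon_i$ share a unit-variance law with quantile function $q$. Put $r:=-\int_0^1q(t)q(1-t)\,dt$. Let $u_g\ge v_g$ be the two numbers $\max_{i\in\mathcal G_g}(\pm d_ix_i'h/\omega_i)_+$. Then*
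$$
I_g(h)=u_g^2+\frac{(v_g-ru_g)_+^2}{1-r^2},
$$
*where the second term is zero if $r=1$. At most two members need receive weight.*

The hypothesis always holds in QR, with $\omega_i^2=\tau(1-\tau)$ and $r=\min(\tau,1-\tau)/\max(\tau,1-\tau)$. It holds in ER for location-scale outcomes.

### 4.3 Functional parameters

Now impose the DR or QR restriction at every $\tau$ in a compact interval $\mathcal T$. Define $\mathcal M_G^{\mathcal T}(M)$ as before, requiring $\sqrt G(\theta-\theta_o)$ to have supremum norm and Lipschitz constant at most $M$. Let $\mathcal R_G^{\mathcal T}(\ell,M)$ be the minimax risk over estimators with values in $C(\mathcal T)^p$. An example of a loss is a truncated supremum norm.

Take an equally spaced grid $\tau_0<\cdots<\tau_n$ spanning $\mathcal T$, and let $\iota_n$ denote linear interpolation from it. Stacking the restrictions at the grid points gives a problem of the form in Section 2. Write $\mathcal B_{G,n}(\ell)$ for its bound under the loss $\ell\circ\iota_n$, and $\widehat\theta_K$ for its estimator. Let $\widetilde\theta(\cdot)$ be the SACR path, interpolated over a grid of mesh at most $1/G$, and set
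$$
\widehat\theta_{n,K}:=\widetilde\theta+\iota_n\big(\widehat\theta_K-(\widetilde\theta(\tau_k))_{k\le n}\big).
$$

**Theorem 4.1 (Functional Efficiency Bound).** *Consider DR or QR under Assumptions 1 and LI, with constants uniform over $\mathcal T$. For DR, suppose also that $\theta_o$ has a Lipschitz derivative with $x_i'\dot\theta_o\ge c$. For every loss $\ell$ on $C(\mathcal T)^p$ there are numbers $\epsilon_n\to0$ such that:*

*(a)* $\displaystyle\lim_{M\to\infty}\liminf_{G\to\infty}\big\{\mathcal R_G^{\mathcal T}(\ell,M)-\mathcal B_{G,n}(\ell)\big\}\ge-\epsilon_n$.

*(b) For every $M$,*
$$
\limsup_{K\to\infty}\limsup_{G\to\infty}\Big\{\sup_{\mathcal M_G^{\mathcal T}(M)}\mathbb E_Q\,\ell\big(\sqrt G(\widehat\theta_{n,K}-\theta)\big)-\mathcal B_{G,n}(\ell)\Big\}\le\epsilon_n.
$$

Thus the restrictions between grid points add asymptotically no worst-case information, even though each of arbitrarily many members satisfies a continuum of them.

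## 5 Conclusion

Under arbitrary cluster sizes and dependence, the minimax risk in an individual-level moment model equals the worst-case risk of efficient estimation with known covariances. Cluster balancing attains this risk when observations share one margin, but can fall far short when covariates vary within clusters. Finitely many additional estimating equations close the gap, to any tolerance, for all losses at once. The results are asymptotic and local in the margins. They provide no finite-sample rule for choosing $K$ or $n$, and the functional theorem does not cover ER.

---

# Supplementary Appendix

Anderson's inequality is used throughout in the following form: for any loss, $\mathbb E\ell(V^{1/2}Z)$ is nondecreasing in $V\succeq0$.

## S.1 Proof of Proposition 2.1

Every coupling of the laws $\mathcal L_i$ lifts to a coupling of the $P_i$, by drawing each $W_i$ given $\rho_i$. The couplings of finitely many square-integrable laws form a convex, weakly compact set on which second moments are continuous. Hence $\mathcal C_g$ is convex and compact.

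**Lemma S.1 (Size-free bounds and duality).** *Under Assumption 2:*

*(a) There are a constant $\kappa$ and functions $\phi_i(W_i)\in\mathbb R^m$ with $\|\phi_i\|\le\kappa$, $P_i\phi_i=0$, and $P_i\rho_i\phi_i'=\mathrm{Id}$.*

*(b) $c\sum_{i\in\mathcal G_g}\|A_i\|\le\sigma_g(A)\le C\sum_{i\in\mathcal G_g}\|A_i\|$. The maximum defining $I_g(H)$ is attained, and every maximiser has $\sum_{i\in\mathcal G_g}\|A_i\|\le C\|H\|$.*

*(c) Some $\Sigma_g^\circ\in\mathcal C_g$ satisfies $\Sigma_g^\circ\succeq c\,\boldsymbol D_g\boldsymbol D_g'$.*

*(d) $\mathcal I(\Sigma)\succeq c\,\mathrm{Id}$ for all $\Sigma\in\mathcal C$.*

*(e) $G^{-1}\sum_gI_g(H)=\inf_{\Sigma\in\mathcal C}\operatorname{tr}(H'\mathcal I(\Sigma)H)$.*

*Proof.* Uniform integrability gives a constant $L$ such that $\bar\rho_i:=\rho_i\mathbb 1\{\|\rho_i\|\le L\}$ satisfies $P_i\rho_i\bar\rho_i'\succeq c\,\mathrm{Id}$. Part (a) holds with $\phi_i:=(P_i\rho_i\bar\rho_i')^{-1}(\bar\rho_i-P_i\bar\rho_i)$.

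Let $v$ stack vectors with $\|v_i\|\le1/\kappa$. Under the product laws $\bigotimes_i(1\pm v_i'\phi_i)P_i$, the mean of $\boldsymbol\rho_g$ is $\pm v$. Their equal mixture is therefore a coupling of the $P_i$ whose covariance dominates $vv'$.

Take $v_i$ of length $1/\kappa$ along $A_ie_j$. This gives $\sigma_g(A)\ge\kappa^{-1}\sum_i\|A_ie_j\|$ for each column $j$, and hence the lower bound in (b). The upper bound is Minkowski's inequality. The objective in (2.3) vanishes at $A=0$ and is negative once $\sum_i\|A_i\|>C\|H\|$, which completes (b). For (c), average the couplings with $v=\boldsymbol D_ge_j/(\kappa C)$ over $j\le p$.

For nonsingular $\Sigma_g$,
$$
\Psi(\Sigma_g):=\sup_A\{2\operatorname{tr}(A'\boldsymbol D_gH)-\operatorname{tr}(A'\Sigma_gA)\}=\operatorname{tr}(H'\boldsymbol D_g'\Sigma_g^{-1}\boldsymbol D_gH).
$$
Restricting $A$ to one member bounds this below by $c\max_i\|D_iH\|^2$. Assumption 2(c) then gives (d).

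The objective is concave in $A$ and affine in $\Sigma_g$, so Sion's minimax theorem gives $I_g(H)=\min_{\mathcal C_g}\Psi$. Mixing a minimiser with weight $\eta$ of the independent coupling makes it nonsingular and multiplies $\Psi$ by at most $(1-\eta)^{-1}$. Letting $\eta\downarrow0$ proves (e). ∎

***Proof of Proposition 2.1(a).*** Write $b'\mathcal I^{-1}b=\sup_h\{2b'h-h'\mathcal Ih\}$, exchange the suprema, and apply Lemma S.1(e). This gives the first equality.

Let $\|\cdot\|_*$ be dual to the norm $\|\cdot\|_\sigma$ under the pairing $G^{-1}a'y$, and let $\boldsymbol D$ stack all the $D_i$. By (2.3), $\|\boldsymbol Dh\|_*^2=G^{-1}\sum_gI_g(h)$. Thus $V_G(b)^{1/2}$ is the norm of the functional $\boldsymbol Dh\mapsto b'h$ on the range of $\boldsymbol D$. Its extensions to the whole space are exactly the $a$ with $G^{-1}\boldsymbol D'a=b$. The Hahn–Banach theorem gives the second equality.

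***Proof of Proposition 2.1(b).*** The projections onto the range of $\boldsymbol D$ are exactly the maps $G^{-1}\boldsymbol DA'$ with $A$ a deterministic weighting. By duality, such a projection has norm
$$
\sup_{y\ne0}\sup_{b\ne0}\frac{G^{-1}b'A'y}{V_G(b)^{1/2}\|y\|_*}=\sup_{b\ne0}\frac{\|Ab\|_\sigma}{V_G(b)^{1/2}}.
$$
Hence $\pi_G$ is a squared projection constant, and $1\le\pi_G\le\lambda_p^2$.

In the running example, give every cluster the same $n\times p$ design matrix $X$ of rank $p$. Replacing each cluster's weights by their average over clusters preserves the normalisation. By convexity, it does not increase $\|Ab\|_\sigma$ for any $b$. So $\pi_G$ equals its value for $G=1$, which is the squared projection constant of the column space of $X$ in $\ell_\infty^n$. Every $p$-dimensional subspace arises in this way. ∎

## S.2 Proofs for the General Theory

The first lemma shows that small errors in arbitrarily many margins can be repaired without adding information.

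**Lemma S.2 (Imposing exact margins).** *Let $Q_g$ be a joint law of $\boldsymbol W_g$ and a centred vector $S_g$ of fixed dimension, under which $W_i\sim P_i$. Suppose $\max_g\operatorname{ess\,sup}\|S_g\|=o(\sqrt G)$ and $G^{-1}\sum_g\mathbb ES_gS_g'\to J\succ0$. For each $h$ and all large $G$, let $P_{i,h}$ be probability laws with*
$$
\frac{dP_{i,h}}{dP_i}=1+\frac{h'\mathbb E[S_g\mid W_i]+\zeta_{i,h}}{\sqrt G},\qquad
\max_i\|\zeta_{i,h}\|_\infty=O(1),\qquad\max_iP_i|\zeta_{i,h}|\to0. \tag{S.1}
$$
*Let $\mathcal Q_h$ contain the laws with independent clusters and margins $P_{i,h}$. For any linear map $\iota$ into a separable Banach space, any loss $\ell$ on that space, and any Borel estimators $T_G$,*
$$
\sup_{\mathcal H\text{ finite}}\liminf_{G\to\infty}\max_{h\in\mathcal H}\sup_{Q\in\mathcal Q_h}\mathbb E_Q\,\ell(T_G-\iota h)\ge\mathbb E\,\ell(\iota J^{-1/2}Z).
$$

*Proof.* Fix $\eta\in(0,1/2)$ and a finite set $\mathcal H$. Choose $C_0$ and $\epsilon=\epsilon_G\in(0,1]$, tending to zero, such that $|\zeta_{i,h}|\le C_0$ and $P_i|\zeta_{i,h}|\le\epsilon$ for all $i$ and $h\in\mathcal H$.

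***Step 1: Construct a mixture.*** Using positive and negative parts, define the probability laws
$$
P_{i,h}^\pm:=\big\{1+\epsilon^{-1}(\zeta_{i,h}^\pm-P_i\zeta_{i,h}^\pm)\big\}P_i.
$$
Their densities are at most $(C_0+1)/\epsilon$. Since $P_i\zeta_{i,h}=0$, they satisfy $\epsilon(P_{i,h}^+-P_{i,h}^-)=\zeta_{i,h}P_i$.

Put $w:=\eta\epsilon/\{2(C_0+1)|\mathcal H|\}$. The measures $\eta P_i-w\sum_{h\in\mathcal H}(P_{i,h}^++P_{i,h}^-)$ are nonnegative and have a common total mass. For a parameter $h$, form a labelled mixture for cluster $g$ from three kinds of component:

- a main component, with measure $(1-\eta+h'S_g/\sqrt G)\,Q_g$;
- for each $\bar h\in\mathcal H$ and each sign, the law $\bigotimes_iP_{i,\bar h}^\pm$, with weight $w$;
- the product of the normalised leftover measures, with their common mass as weight.

The $i$th margin of this mixture is $(1+h'\mathbb E[S_g\mid W_i]/\sqrt G)P_i$.

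***Step 2: Bound the risk for the mixture.*** Take clusters independent, and reveal the labels and the $S_g$. The likelihood ratio against $h=0$ is
$$
\prod_g\Big\{1+\frac{h'S_g\,\mathbb 1\{\text{main component}\}}{(1-\eta)\sqrt G}\Big\}.
$$
The increments are independent, centred, and uniformly $o(1)$, with total variance tending to $h'Jh/(1-\eta)$. The family is therefore locally asymptotically normal with information $J/(1-\eta)$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, in such a family, the supremum over finite parameter sets of the limit inferior of the maximal risk is at least
$$
\beta_\eta:=\mathbb E\ell\big(\sqrt{1-\eta}\,\iota J^{-1/2}Z\big).
$$
Apply it to the experiment in which all non-main components are merged into one point. That experiment does not depend on $\mathcal H$. It is equivalent to the labelled one, because the other components can be simulated without knowing $h$.

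The finite set can also be chosen independently of the estimator. Otherwise, for some $\alpha>0$, each of an increasing sequence of finite sets with dense union would admit estimators with risk below $\beta_\eta-\alpha$ along a subsequence. A diagonal sequence of these estimators would contradict the theorem, since the limiting risks are continuous in $h$. Hence, for each $\alpha>0$, some $\mathcal H$ gives limiting maximal risk at least $\beta_\eta-\alpha$ for every randomised estimator. Use this $\mathcal H$ in Step 1.

***Step 3: Repair the margins.*** Under $h\in\mathcal H$, move weight $\epsilon/\sqrt G$ from label $(h,-)$ to label $(h,+)$. This is at most $w$ for large $G$. Every margin is now exactly $P_{i,h}$.

The change has chi-square divergence $2\epsilon^2/(Gw)=O(\epsilon/G)$ per cluster, regardless of $N_g$. The total variation distance between the two product laws therefore tends to zero. Since $\ell$ is bounded, the bound from Step 2 carries over. Let $\alpha\downarrow0$ and $\eta\downarrow0$. ∎

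**Lemma S.3 (Bounded cluster scores).** *Under Assumption 2, fix $\eta\in(0,1/2)$, a sequence $\Sigma\in\mathcal C$, and $L_G\to\infty$. There are couplings of the $P_i$ and centred functions $S_g$ of $\boldsymbol\rho_g$ such that, uniformly in $i$ and $g$,*
$$
\|S_g\|\le2L_G,\qquad\mathbb E\|S_g\|^2\le C/\eta,\qquad\mathbb E\rho_iS_g'=D_i+o(1).
$$
*For large $G$, they also satisfy $c\,\mathrm{Id}\preceq G^{-1}\sum_g\mathbb ES_gS_g'\preceq\mathcal I(\Sigma)/(1-\eta)$.*

*Proof.* Use a coupling with covariance $\Sigma_g^\eta:=(1-\eta)\Sigma_g+\eta\Sigma_g^\circ$, and put $S_g^0:=\boldsymbol D_g'(\Sigma_g^\eta)^{-1}\boldsymbol\rho_g$. Then $\mathbb E\rho_iS_g^{0\prime}=D_i$. The covariance of $S_g^0$ is $\boldsymbol D_g'(\Sigma_g^\eta)^{-1}\boldsymbol D_g$. It is at most $\boldsymbol D_g'\Sigma_g^{-1}\boldsymbol D_g/(1-\eta)$ and, by Lemma S.1(c), at most $(C/\eta)\mathrm{Id}$.

Let $S_g$ be $S_g^0\mathbb 1\{\|S_g^0\|\le L_G\}$ minus its mean. Its covariance is no larger than that of $S_g^0$, and
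$$
\|\mathbb E\rho_iS_g'-D_i\|^2\le(C/\eta)\,\mathbb E\big[\|\rho_i\|^2\mathbb 1\{\|S_g^0\|>L_G\}\big]\to0
$$
by Markov's inequality and uniform integrability. Finally, $\|\mathbb E\rho_iS_g'h\|^2\le C\,\mathbb E(h'S_g)^2$, so Assumption 2(c) gives the lower bound. ∎

### Proof of Theorem 3.1

The upper bound is (3.1), with $\widetilde\theta=\theta_o$ and with every working array equal to the reference array. It is proved below without using the lower bound.

Suppose the lower bound fails. Since $\mathcal R_G$ increases in $M$, there are $\alpha>0$, a subsequence, radii $M_G\to\infty$, and estimators whose maximal risk over $\mathcal M_G(M_G)$ is at most $\mathcal B_G(\ell)-\alpha$.

Choose $\Sigma$ attaining (2.2) up to $o(1)$. Apply Lemma S.3 with $L_G=o(\min\{M_G,\sqrt G\})$. Pass to a further subsequence on which $G^{-1}\sum_g\mathbb ES_gS_g'\to J\succ0$.

For fixed $h$, put $\theta_h:=\theta_o+h/\sqrt G$. Assumption 2(b) and Cauchy–Schwarz give, uniformly in $i$,
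$$
e_{i,h}:=\sqrt G\,P_i\rho_i(\theta_h)+\mathbb E[\rho_i(\theta_h)S_g']h=o(1),\qquad P_i[\rho_i(\theta_h)\phi_i']=\mathrm{Id}+o(1).
$$
Define $P_{i,h}$ by (S.1) with
$$
\zeta_{i,h}:=-\phi_i'\big\{P_i[\rho_i(\theta_h)\phi_i']\big\}^{-1}e_{i,h}.
$$
This remainder is centred and uniformly $o(1)$, and $P_{i,h}\rho_i(\theta_h)=0$ exactly. The density differs from one by $O(L_G/\sqrt G)$. Hence, for large $G$, $(\theta_h,Q)\in\mathcal M_G(M_G)$ for every $Q\in\mathcal Q_h$.

Lemma S.2 and Anderson's inequality now bound the maximal risk below by
$$
\mathbb E\ell(J^{-1/2}Z)-o(1)\ge\mathbb E\ell\big(\sqrt{1-\eta}\,\mathcal I(\Sigma)^{-1/2}Z\big)-o(1).
$$
By Lemma S.1(d) and uniform continuity of $\ell$, this eventually exceeds $\mathcal B_G(\ell)-\alpha$ if $\eta$ is small. This is a contradiction. ∎

### Proof of Theorem 3.2

Fix $K$, $M$, and the sequence $(\theta_G,Q_G)$. Expectations are under $Q_G$. Define
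$$
\Gamma:=\frac1G\sum_iA_i'D_i,\qquad\Omega:=\frac1G\sum_g\mathbb E\mu_g(\theta_G)\mu_g(\theta_G)',\qquad\Xi:=(\Omega+K^{-1}\mathrm{Id})^{-1},
$$
and $J_G:=\Gamma'\Xi\Gamma$. Lemma S.1(b), whose proof uses only Assumption 2(a) and boundedness of the $D_i$, applies to each working array. Hence $\sum_{i\in\mathcal G_g}\|A_i\|\le C_K$, and all four matrices are bounded.

***Step 1: Expand the moments.*** The densities $dQ_i/dP_i$ are within $M/\sqrt G$ of one. For bounded deterministic $u$, Assumption 2(b) therefore shows that $\rho_i(\theta_G+u/\sqrt G)-\rho_i(\theta_G)$ has second moment $o(1)$ and mean $\{-D_iu+o(1)\}/\sqrt G$, uniformly in $i$. Minkowski's inequality within clusters and independence across clusters give, for every $R$,
$$
\sup_{\|u\|\le R}\mathbb E\big\|\sqrt G\{\bar\mu(\theta_G+u/\sqrt G)-\bar\mu(\theta_G)\}+\Gamma u\big\|^2\to0. \tag{S.2}
$$

By Jensen's inequality, the $\|\mu_g(\theta_o)\|^2$ are uniformly integrable. Also, $\mu_g(\theta_G+u/\sqrt G)-\mu_g(\theta_o)$ tends to zero in $L^2$, uniformly in $g$. Two consequences follow. The sample second-moment matrix at $\theta_G+u/\sqrt G$ equals $\Omega+o_p(1)$, and the centred vectors $\mu_g(\theta_G)/\sqrt G$ satisfy Lindeberg's condition.

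With probability arbitrarily near one, the rounded $\sqrt G(\widetilde\theta-\theta_G)$ lies in a bounded deterministic set of bounded cardinality. The expansions thus apply at $\widetilde\theta$, and $\widehat\Gamma-\Gamma$, $\widehat\Xi-\Xi$, and $\widehat J-J_G$ are all $o_p(1)$.

***Step 2: Bound every weighted trace of $J_G$.*** Fix a small $\epsilon>0$. Choose a working array $k$ that is eventually within $\epsilon$ of the reference array. Choose $K_0\ge\max\{k,1/\epsilon\}$ so that $H_1,\ldots,H_{K_0}$ is an $\epsilon$-net of the unit sphere. Constants in this step and the next do not depend on $\epsilon$, $k$, or $K$.

Gluing optimal couplings member by member shows that moving each margin by at most $\epsilon$ in $\mathsf W$ changes $\sigma_g(A)$ by at most $\epsilon\sum_i\|A_i\|$. For small $\epsilon$, the maximisers under both the reference and working arrays therefore satisfy $\sum_i\|A_i\|\le C$.

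Given $\|H\|=1$, choose $l\le K_0$ with $\|H_l-H\|\le\epsilon$. On the set $\sum_i\|A_i\|\le C$, the reference objective for $H$ and the working objective for $H_l$ differ by at most $C\epsilon$. Consequently,
$$
2\operatorname{tr}(A^{kl\prime}\boldsymbol D_gH)-\sigma_g(A^{kl})^2\ge I_g(H)-C\epsilon.
$$

A maximal coupling bounds the squared $\mathsf W$-distance between the laws of $\rho_i$ under $Q_i$ and $P_i$ by $2\int\|\rho_i\|^2\,|dQ_i-dP_i|=o(1)$. The law of $\rho_i(\theta_G)$ under $Q_G$ is thus uniformly within $o(1)$ of $\mathcal L_i$. Gluing again gives
$$
\mathbb E\Big\|\sum_{i\in\mathcal G_g}A_i^{kl\prime}\rho_i(\theta_G)\Big\|^2\le\sigma_g(A^{kl})^2+o(1).
$$

Let $E$ be the matrix selecting block $(k,l)$. Completing the square and applying Lemma S.1(e) yield, for large $G$ and all $\|H\|=1$,
$$
\begin{aligned}
\operatorname{tr}(H'J_GH)&\ge2\operatorname{tr}(E'\Gamma H)-\operatorname{tr}(E'\Omega E)-p/K\\
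&\ge\inf_{\Sigma\in\mathcal C}\operatorname{tr}(H'\mathcal I(\Sigma)H)-C_1\epsilon.
\end{aligned} \tag{S.3}
$$

***Step 3: Pass from traces to a matrix inequality.*** Let $\mathcal J$ be the set of symmetric matrices that dominate $\mathcal I(\Sigma)$ for some $\Sigma\in\mathcal C$. It is convex, because $\mathcal C$ is convex and matrix inversion is operator convex.

Suppose $X:=J_G+2C_1\epsilon\,\mathrm{Id}$ is not in $\mathcal J$. Separation gives a nonzero symmetric $B$ with $\operatorname{tr}(BX)\le\inf_{Y\in\mathcal J}\operatorname{tr}(BY)$. The set $\mathcal J$ is closed under adding positive semidefinite matrices, so $B\succeq0$. After rescaling, $B=HH'$ with $\|H\|=1$, which contradicts (S.3).

Hence $X\in\mathcal J$. By Lemma S.1(d), $J_G\succeq(1-C\epsilon)\mathcal I(\Sigma)$ for some $\Sigma\in\mathcal C$. Taking $\epsilon$ small proves (b) and bounds $J_G$ away from singularity.

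***Step 4: Conclude.*** Steps 1 and 3 give
$$
\sqrt G(\widehat\theta_K-\theta_G)=J_G^{-1}\Gamma'\Xi\,\sqrt G\,\bar\mu(\theta_G)+o_p(1).
$$
The leading term has covariance $\mathbf V_G:=J_G^{-1}\Gamma'\Xi\Omega\Xi\Gamma J_G^{-1}$, which is at most $J_G^{-1}$ because $\Omega\preceq\Xi^{-1}$. Lindeberg's theorem, applied along subsequences on which $\mathbf V_G$ converges, proves (a).

The Gauss–Markov inequality gives $J_G^{-1}\preceq F'\Xi^{-1}F$ whenever $F'\Gamma=\mathrm{Id}$. Let $F'$ select the benchmark block and multiply it by $(\Gamma^0)^{-1}$. Then $J_G^{-1}\preceq\mathbf V_G^0+(C/K)\mathrm{Id}$, which proves (c).

Finally, (3.1) follows from (a), (b), Anderson's inequality, Lemma S.1(d), and uniform continuity of $\ell$. ∎

## S.3 Proofs for the Model-Specific Results

### Proof of Proposition 4.1

In each model, $P_i|\rho_i(\theta_o+u)-\rho_i|^2\le C\|u\|$ for $\|u\|\le1$. The mean residual has a uniformly Lipschitz derivative in the index near $x_i'\theta_o$, and $c\le d_i\le C$. The variance floor holds in DR and QR because the probabilities are bounded away from zero and one. It holds in ER because the densities are bounded. Together with Assumption LI(a)–(b), this gives Assumption 2.

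The continuous maps from the compact set $\mathcal X$ to pairs of a square-integrable law and a matrix form a separable space. Take a countable dense subset, centre the laws, convolve them with $\mathcal N(0,j^{-1}\mathrm{Id})$ for $j\ge1$, and evaluate at the $x_i$. Each map has a $\mathsf W$-compact image and hence uniformly integrable squares. The resulting working arrays satisfy Assumption 3(a).

Equation (S.2) uses only Assumptions 1 and 2 and bounded cluster sums of weights, so it applies to the SACR moment $\bar\mu^0$. The residuals are nonincreasing in the index. The localised objective
$$
u\mapsto-\sqrt G\int_0^1u'\bar\mu^0(\theta_G+tu/\sqrt G)\,dt
$$
is therefore convex. By (S.2), it equals $-u'\sqrt G\bar\mu^0(\theta_G)+\tfrac12u'\Gamma^0u+o_p(1)$ pointwise, with $\Gamma^0\succeq c\,\mathrm{Id}$. The minimisers of a convex process with such an expansion lie within $o_p(1)$ of the minimiser of the quadratic (Hjort and Pollard, 1993). This proves Assumption 3(b). ∎

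### Proof of Proposition 4.2

Centred nondecreasing functions have nonnegative inner products. By (2.4), setting $a_i=0$ whenever $a_i\delta_i\le0$ cannot lower the objective. Write $a_i=\alpha_i\operatorname{sign}(\delta_i)$ with $\alpha_i\ge0$, and put
$$
q_\alpha(t):=\sum_i\alpha_i\big(\mathbb 1\{t\le t_i\}-t_i\big).
$$
Then $\sigma_g(a)^2=\int q_\alpha^2$.

Let $f$ be absolutely continuous with $f(0)=f(1)=0$ and $f(t_i)\ge|\delta_i|$. Since $\int q_\alpha\dot f=\sum_i\alpha_if(t_i)$,
$$
2\sum_i\alpha_i|\delta_i|-\int q_\alpha^2\le2\int q_\alpha\dot f-\int q_\alpha^2\le\int\dot f^2.
$$
For $f=\varphi_g$, assign each drop in slope to one member at the corresponding vertex. Then $q_\alpha=\dot\varphi_g$ and both inequalities are equalities. This proves the formula.

Using a single member gives the lower bound. For the upper bound, let $t_-$ and $t_+$ be the extreme $t_i$. Take $f(t)=\{I_g^{\max}t(1-t)\}^{1/2}$ on $[t_-,t_+]$, extended linearly to zero at both ends. Then
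$$
\int\dot f^2=I_g^{\max}\Big[(1-t_-)+t_++\int_{t_-}^{t_+}\Big\{\frac1{4t(1-t)}-1\Big\}dt\Big]=I_g^{\max}(1+R_g/4).\qquad∎
$$

### Proof of Proposition 4.3

Since $I_g(-h)=I_g(h)$, assume that $u_g$ corresponds to the plus sign. Put $\alpha:=\sum_i\omega_i(a_i)_+$ and $\beta:=\sum_i\omega_i(-a_i)_+$. By (2.4), $\sigma_g(a)^2=\alpha^2+2r\alpha\beta+\beta^2$, with $0\le r\le1$. Moreover, $\sum_ia_id_ix_i'h\le\alpha u_g+\beta v_g$.

Maximise the resulting quadratic over $\alpha,\beta\ge0$. If $v_g\le ru_g$, the maximum is $u_g^2$, at $\beta=0$. Otherwise it is interior and equals $(u_g^2-2ru_gv_g+v_g^2)/(1-r^2)$. In either case, placing the weights on members attaining $u_g$ and $v_g$ achieves it. ∎

### Proof of Theorem 4.1

Let $\Delta$ be the grid mesh, assumed below $1/2$. The constants displayed below do not depend on $n$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $G\to\infty$ with $n$ and $h$ fixed, uniformly in $i$.

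For DR, put $U_i:=Y_i$ and $\gamma_i(\tau):=d_i(\tau)x_i$. For QR, put $U_i:=F_{Y_i}(Y_i)$ and $\gamma_i(\tau):=-d_i(\tau)x_i$, where $F_{Y_i}$ is the reference distribution function. Let $F_i$ be the distribution function of $U_i$. On $\mathcal T$, the functions $\dot F_i$, $1/\dot F_i$, $1/d_i$, $\gamma_i$, and $\dot\gamma_i$ are uniformly bounded and Lipschitz.

The grid defines two tail cells and the interior cells $B_{ik}:=\{\tau_{k-1}<U_i\le\tau_k\}$. They satisfy $c_1\Delta\le P_i(B_{ik})\le C_1\Delta$, and the tail probabilities are bounded below. The argument for Proposition 4.1 therefore verifies Assumptions 2 and 3 for each fixed grid problem.

For $h=(h_0,\ldots,h_n)$, define the marginal score
$$
s_{i,h}(v):=\frac1{\dot F_i(v)}\frac d{dv}\big\{\gamma_i(v)'(\iota_nh)(v)\big\},\qquad v\in\mathcal T.
$$
Extend it by $\gamma_i(\tau_0)'h_0/F_i(\tau_0)$ on the lower tail and by $-\gamma_i(\tau_n)'h_n/\{1-F_i(\tau_n)\}$ on the upper tail. Then $s_{i,h}(U_i)$ is centred, and
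$$
P_i\big[s_{i,h}\mathbb 1\{U_i\le\tau\}\big]=\gamma_i(\tau)'(\iota_nh)(\tau),\qquad\tau\in\mathcal T.
$$
Let $\bar s_{i,h}$ be its conditional mean given the cell.

***Step 1: Establish coercivity uniformly in the grid.*** Put $z_{ik}:=\gamma_i(\tau_k)'h_k$ and $\dot h_k:=(h_k-h_{k-1})/\Delta$. Under a coupling with covariance $\Sigma_g$, the variable $h'\boldsymbol D_g'\Sigma_g^{-1}\boldsymbol\rho_g$ has covariance $z_{ik}$ with $\mathbb 1\{U_i\le\tau_k\}$. Its conditional mean given the cell of member $i$ is therefore $\bar s_{i,h}$. Jensen's inequality gives
$$
h'\boldsymbol D_g'\Sigma_g^{-1}\boldsymbol D_gh\ge P_i\bar s_{i,h}^2\ge c\Big\{z_{i0}^2+\sum_{k\ge1}\frac{(z_{ik}-z_{i,k-1})^2}\Delta\Big\}.
$$
By Cauchy–Schwarz, the right side also bounds $c\max_kz_{ik}^2$. Now $x_i'h_k=\pm z_{ik}/d_i(\tau_k)$, and $1/d_i$ is bounded and Lipschitz. The right side thus bounds $c\{\max_k(x_i'h_k)^2+\Delta\sum_k(x_i'\dot h_k)^2\}$. Averaging with weights $1/(GN_g)$ and using Assumption LI(a) give
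$$
h'\mathcal I(\Sigma)h\ge c\Big\{\max_k\|h_k\|^2+\Delta\sum_{k\ge1}\|\dot h_k\|^2\Big\}. \tag{S.4}
$$
In particular, $\mathcal I(\Sigma)^{-1}$ is dominated by a constant times the grid covariance of a Brownian motion with standard normal initial value. Hence
$$
\mathbb E\big\|\iota_n\mathcal I(\Sigma)^{-1/2}Z\big\|_\infty\le C. \tag{S.5}
$$

***Step 2: Match the scores between grid points.*** Choose $\Sigma$ attaining $\mathcal B_{G,n}(\ell)$ up to $o(1)$. Apply Lemma S.3 to the grid problem with $\eta=\Delta$ and $L_G=G^{1/4}$. Redraw every $W_i$ independently from $P_i$ conditional on its cell. This preserves the margins and leaves $S_g$ unchanged. Now $\mathbb E[S_g\mid W_i]$ is constant on cells, so $\mathbb E\rho_iS_g'=D_i+o(1)$ implies
$$
h'\mathbb E[S_g\mid W_i]=\bar s_{i,h}+o(1).
$$

Put $\xi_k(h):=(h_{k-1}',\dot h_k')'\in\mathbb R^{2p}$. On $B_{ik}$, the score $s_{i,h}$ is linear in $\xi_k(h)$, with uniformly Lipschitz coefficients. Therefore
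$$
s_{i,h}-\bar s_{i,h}=\Delta\sum_{k=1}^n\sum_{j=1}^{2p}a_{ikj}\,\xi_{kj}(h),
$$
where $a_{ikj}$ is supported on $B_{ik}$, has mean zero, and satisfies $|a_{ikj}|\le C_2$.

Define a new joint law of the cluster and a vector $S_g^*$ as a mixture:

- With probability $1-\eta$, use the preceding coupling and set $S_g^*=S_g/(1-\eta)$.
- Give each label $(k,j,\pm)$ probability $w:=\eta c_1\Delta/(4p)$. Under it, draw the members independently from
$$
\Big\{1\pm\frac{P_i(B_{ik})}{C_1C_2\Delta}\,a_{ikj}\Big\}P_i(\cdot\mid B_{ik}),
$$
and define $S_g^*$ by $h'S_g^*=\pm C_1C_2\Delta^2\xi_{kj}(h)/(2w)$.
- These labels use the marginal measure $\eta c_1\Delta\sum_kP_i(\cdot\mid B_{ik})\le\eta P_i$. With the remaining probability, draw the members independently from the normalised remainder of $\eta P_i$, and set $S_g^*=0$.

The margins are $P_i$, and $S_g^*$ is centred. The two labels $(k,j,\pm)$ together contribute exactly $\Delta a_{ikj}\xi_{kj}(h)$ to $h'\mathbb E[S_g^*\mid W_i]$. Hence $h'\mathbb E[S_g^*\mid W_i]=s_{i,h}+o(1)$. Using (S.4) and $\eta=\Delta$,
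$$
\frac1G\sum_g\mathbb E(h'S_g^*)^2\le\frac{h'\mathcal I(\Sigma)h}{(1-\eta)^2}+\frac{C\Delta^3}\eta\sum_k\|\xi_k(h)\|^2\le(1+C\Delta)\,h'\mathcal I(\Sigma)h. \tag{S.6}
$$
For fixed $n$, Lemma S.3 also shows that this average covariance is bounded and bounded away from singularity.

***Step 3: Impose every restriction and prove (a).*** Put $\theta_h:=\theta_o+\iota_nh/\sqrt G$.

For DR, let $P_{i,h}$ have distribution function $\Lambda(x_i'\theta_h(\cdot))$ on $\mathcal T$, with the two tails of $P_i$ rescaled. Taylor expansion gives $dP_{i,h}/dP_i=1+s_{i,h}/\sqrt G+O(1/G)$.

For QR, put $\chi_i(\tau):=F_{Y_i}(x_i'\theta_h(\tau))$ on $\mathcal T$, extended linearly to fix $0$ and $1$. Taylor expansion gives $\dot\chi_i=1-s_{i,h}/\sqrt G+O(1/G)$ almost everywhere. Define $P_{i,h}$ by giving $U_i$ the quantile function $\chi_i$. Its density relative to $P_i$ is
$$
1+s_{i,h}(\chi_i^{-1}(U_i))/\sqrt G+O(1/G).
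$$
The function $s_{i,h}$ is bounded and piecewise Lipschitz, with at most $n+1$ jumps, and $\chi_i^{-1}(v)-v=O(G^{-1/2})$. So $s_{i,h}\circ\chi_i^{-1}-s_{i,h}$ is bounded and tends to zero in $L^1$.

In both models, (S.1) holds for $S_g^*$, and the moment restriction holds exactly at $\theta_h(\tau)$ for every $\tau\in\mathcal T$. For any $M_G\to\infty$, these laws eventually belong to $\mathcal M_G^{\mathcal T}(M_G)$. Apply Lemma S.2 along subsequences, as in the proof of Theorem 3.1. By (S.6), the maximal risk is at least
$$
\mathbb E\ell\big((1+C\Delta)^{-1/2}\iota_n\mathcal I(\Sigma)^{-1/2}Z\big)-o(1).
$$
By (S.5) and uniform continuity of $\ell$, this is at least $\mathcal B_{G,n}(\ell)-\epsilon_n-o(1)$ for some $\epsilon_n\to0$. This proves (a).

***Step 4: Control the SACR increments and prove (b).*** Define
$$
\nu_G(\tau,t):=\frac1{\sqrt G}\sum_g\frac1{N_g}\sum_{i\in\mathcal G_g}x_i\big\{\rho_{i,\tau}(t)-\mathbb E_Q\rho_{i,\tau}(t)\big\},
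$$
where $t$ ranges over a compact ball containing the path $\theta_o$ in its interior.

The individual score classes are bounded, with uniformly polynomial covering numbers. Jensen's inequality transfers these covering bounds to cluster averages (YTT, Section S.3). Whenever $dQ_i/dP_i\le2$, mean-square increments are at most $C(|\tau-\tau'|+\|t-t'\|)$.

Theorem 2.11.1 of van der Vaart and Wellner (1996) gives asymptotic equicontinuity of a sum of independent processes under a Lindeberg condition, mean-square equicontinuity, and a vanishing random entropy integral. All three hold here along every sequence of such laws. The equicontinuity of $\nu_G$ is therefore uniform over these laws and does not depend on $M$.

It follows that the scaled SACR moment at $\theta(\tau)+u/\sqrt G$ equals
$$
\nu_G(\tau,\theta_o(\tau))-\Gamma^0(\tau)u+o_p(1),
$$
uniformly in $\tau$ and bounded $u$. Here $\Gamma^0(\tau)\succeq c\,\mathrm{Id}$, and both $\Gamma^0$ and $\theta_o$ are uniformly Lipschitz in $\tau$. Integrating along rays gives a quadratic approximation to the convex objective that is uniform in $\tau$. Convexity then yields, uniformly in $\tau$,
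$$
X_G(\tau):=\sqrt G(\widetilde\theta-\theta)(\tau)=\Gamma^0(\tau)^{-1}\nu_G(\tau,\theta_o(\tau))+o_p(1).
$$
Interpolation at mesh $1/G$ does not affect this expansion, because $\theta$ is Lipschitz. So $X_G$ is asymptotically equicontinuous, with a limiting modulus free of $M$.

Finally, $\sqrt G(\widehat\theta_{n,K}-\theta)$ differs from the interpolated grid error $\iota_n\sqrt G\{\widehat\theta_K-(\theta(\tau_k))_{k\le n}\}$ by at most
$$
\sup_{|\tau-\tau'|\le\Delta}\|X_G(\tau)-X_G(\tau')\|.
$$
Apply (3.1) to the grid problem with the loss $\ell\circ\iota_n$. Boundedness and uniform continuity of $\ell$ give (b), after enlarging $\epsilon_n$ if necessary. ∎
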